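\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\DeclareMathOperator{\supp}{supp}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Any Significant Atom Will Do: Thresholding Pursuits at the Compressive Sensing Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A greedy pursuit searches for the best atom. A thresholding pursuit, such as orthogonal matching pursuit with thresholding (OMPT) or stagewise orthogonal matching pursuit, may accept any atom whose correlation with the residual reaches a fixed fraction of the residual norm. The known uniform guarantees for OMPT need order $k^2$ measurements for $k$-sparse signals in $\R^d$. We prove that $O(k\log d)$ random measurements suffice, simultaneously for all signals and all choices among the acceptable atoms. Recovery is exact after at most $2k$ selections and is stable under arbitrary noise. In the very sparse limit we find the sharp threshold, which is about $7.81\,k\ln d$. Restricted isometry cannot explain these results. A single isometry constant certifies recovery only from order $k^2$ measurements on. All isometry constants together certify $O(k)$ selections only from order $k^{3/2}$ on, up to logarithms, and a new condition combining coherence and restricted isometry attains this exponent.
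\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} basic task of compressive sensing \cite{CRT,Do} is to recover a vector $a\in\R^d$ with at most $k$ nonzero entries from
\[
f=\Phi a+w,\qquad \Phi\in\R^{n\times d},\quad n\ll d,
\]
where $w$ is noise. Stable recovery needs order $k\log(d/k)$ measurements \cite{FR}. For random $\Phi$ this rate is reached, uniformly over all signals, by $\ell_1$ minimization and by greedy methods such as CoSaMP \cite{NT}, iterative hard thresholding \cite{BD} and orthogonal matching pursuit (OMP) \cite{Zhang}. These greedy methods compare atoms with one another, so each iteration computes all $d$ correlations with the residual $r$.

Yang and de Hoog \cite{YdH} proposed to do without the comparison. Their algorithm, OMPT, scans the atoms in random order and keeps the first one with
\begin{equation}\label{eq:test}
|\ip{r}{\phi_j}|\ge t\|r\|,
\end{equation}
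where $t$ is fixed. Their thesis is that OMPT recovers as well as OMP with far fewer inner products. They prove recovery under conditions that force $n\gtrsim k^2$, and they observe the saving in simulations. Stagewise OMP (StOMP) \cite{StOMP} uses the same test and keeps every atom that passes. Its analysis in \cite{StOMP} concerns a typical signal and rests on a Gaussian model for the correlations.

Does the test \eqref{eq:test} work for all signals at the compressive sensing rate? The difficulty is that $t$ must be of order $k^{-1/2}$ or less to detect $k$ coefficients of equal size. When one coefficient dominates, the pursuit may then accept many wrong atoms that are $\sqrt k$ times less correlated than the best one. This can happen again for each coefficient, and no atom is ever discarded.

This paper answers the question as follows. Theorem~\ref{thm:random} shows that with $O(k\log d)$ random measurements \emph{every} sequence of choices allowed by \eqref{eq:test} recovers \emph{every} $k$-sparse signal, exactly without noise and stably with noise. Theorem~\ref{thm:cost} proves the saving in inner products. Theorem~\ref{thm:sharp} finds the sharp constant in the very sparse limit. Theorem~\ref{thm:det} and Corollary~\ref{cor:det} give deterministic conditions, which subsampled Hadamard matrices meet with $k^{3/2}\operatorname{polylog}d$ rows. Theorem~\ref{thm:limits} shows that restricted isometry constants cannot give a smaller exponent. Thus OMPT matches the rate of OMP on random dictionaries when $k\le d^{0.99}$, but it needs far more iterations than OMP on some dictionaries with equally good isometry constants.

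\section{Preliminaries and Notation}

The columns $\phi_1,\dots,\phi_d$ of the dictionary $\Phi$, called atoms, have unit norm. Throughout, $d\ge2$ and $0<t<1$.

\subsection{Some Notation}
\begin{itemize}
\item $\|\cdot\|$: the Euclidean norm, or the induced operator norm
\item $\Phi_\Lambda$: the atoms indexed by $\Lambda$, with Gram matrix $G_\Lambda=\Phi_\Lambda^T\Phi_\Lambda$
\item $P_\Lambda$, $P_\Lambda^\perp$: the orthogonal projections onto their span and its complement
\item $a_\Lambda$: the vector $a$ with its entries outside $\Lambda$ set to zero
\item $a_{\min}$: the smallest magnitude of a nonzero entry of $a$
\item a \emph{wrong} atom: one whose index is outside $\supp(a)$
\end{itemize}

\subsection{Preliminaries}

\begin{defn}
The \emph{restricted isometry constant} (RIC) \cite{CT} and the \emph{global 2-coherence} \cite{YdH} of order $s$ are
\[
\delta_s=\max_{|\Lambda|\le s}\|G_\Lambda-I\|,\qquad
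\nu_s=\max_{|\Lambda|\le s,\ j\notin\Lambda}\|\Phi_\Lambda^T\phi_j\|.
\]
The \emph{mutual coherence} is $M=\nu_1$.
\end{defn}

These quantities satisfy $M\le\nu_s\le\delta_{s+1}\le\sqrt s\,\nu_s\le sM$ \cite{YdH}. Averaging the Welch bound $\sum_{i,j}\ip{\phi_i}{\phi_j}^2\ge d^2/n$ gives
\begin{equation}\label{eq:welch}
\delta_{s+1}\ge\nu_s\ge\sqrt{s/(2n)}\qquad\text{if } d\ge2n \text{ and } s<d.
\end{equation}

The recovery condition of \cite{YdH} is $\delta_k+\sqrt k\,\nu_k<1$. It excludes wrong atoms altogether, and by \eqref{eq:welch} it requires $n>k^2/2$. Tropp and Gilbert \cite{TG} showed that $O(k\log d)$ random measurements keep OMP away from wrong atoms for one fixed signal. Guarantees of that kind do not extend to all signals at once, see \cite{Rauhut}. Zhang \cite{Zhang} obtained a uniform result by allowing wrong atoms: if $\delta_{31k}<1/3$, then OMP succeeds in $O(k)$ iterations. Extensions to weak OMP \cite{LT,CDD} require each selected correlation to be a fixed fraction of the largest one, so they do not cover \eqref{eq:test}. The convergence argument of \cite{YdH} does cover it, but it bounds the number of iterations by $t^{-2}$ times the logarithm of the reduction of the residual. This is unbounded over $k$-sparse signals.

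\begin{defn}
A \emph{random dictionary} has independent atoms, all uniform on the unit sphere or all uniform on $\{\pm n^{-1/2}\}^n$.
\end{defn}

We use two standard facts about random dictionaries. First, for every fixed $v\in\R^n$ and $u>0$,
\begin{equation}\label{eq:tail}
\Pr\{|\ip{v}{\phi_j}|>u\|v\|\}\le2e^{-nu^2/2}.
\end{equation}
Second, there are absolute constants $C',c'>0$ such that, if $K\le d$ and $n\ge C'K\ln(ed/K)$, then $\delta_K\le1/2$ with probability at least $1-2e^{-c'n}$ \cite[Theorem 5.65]{Ver}.

\section{Main Results}

Algorithm~\ref{alg} leaves the choice among the acceptable atoms open. A \emph{run} is any sequence of choices that it permits. The choices may depend on $\Phi$, $a$ and $w$. OMPT takes one uniformly random element of $A_s$, and StOMP with a fixed threshold takes all of $A_s$. We omit the additional stopping rule $\|r_s\|\le t\|f\|$ of \cite{YdH}, which would end a run before the small coefficients are found.

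\begin{algorithm}
\caption{Thresholding Pursuit}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\Phi$, $f$, $t$. Put $\Lambda_0=\emptyset$, $r_0=f$, $s=0$.
\WHILE{$r_s\ne0$ and $A_s=\{j:|\ip{r_s}{\phi_j}|\ge t\|r_s\|\}$ is nonempty}
\STATE Choose any nonempty batch $J_s\subseteq A_s$.
\STATE Put $\Lambda_{s+1}=\Lambda_s\cup J_s$ and $r_{s+1}=P^\perp_{\Lambda_{s+1}}f$, and increase $s$ by one.
\ENDWHILE
\STATE \textbf{Output:} the least squares solution $\hat a$ supported on $\Lambda_s$.
\end{algorithmic}
\end{algorithm}

We begin with random dictionaries. All proofs are in the appendices.

\begin{thm}\label{thm:random}
There is an absolute constant $C$ with the following property. Fix $w\in\R^n$, and let $\Phi$ be a random dictionary with
\[
Ct^{-2}\ln d\le n\le d .
\]
With probability at least $1-1/d$, the following hold for every $k\le1/(8t^2)$, every $k$-sparse $a$ and every run.
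\begin{enumerate}[a)]
\item On input $f=\Phi a+w$, the run halts after selecting at most
\[
\frac{C\ln d}{nt^2}\,k\le k
\]
wrong atoms, and $\|\hat a-a\|\le9t\sqrt k\,\|w\|$. In particular $\hat a=a$ if $w=0$.
\item Let $f\in\R^n$ be arbitrary, and stop the run as soon as it halts or holds at least $9/t^2$ atoms. Then
\[
\|f-\Phi\hat a\|\le(1+6t\sqrt k)\,\|f-\Phi a\|,\qquad
\|\hat a-a\|\le6\,\|f-\Phi a\|.
\]
\end{enumerate}
\end{thm}

With $t^2=1/(8k)$ the requirement is $n\ge8Ck\ln d$. More measurements reduce the bound on the number of wrong atoms, which falls below one at order $k^2\log d$, the regime of \cite{YdH}. Part b) is a Lebesgue-type inequality, and in it the noise may depend on $\Phi$. The choice $t^2=C\ln d/n$ needs neither $k$ nor the noise level. For white noise of variance $\sigma^2$, part a) then gives the usual error $O(\sigma\sqrt{k\log d})$.

The proof starts from the observation of \cite{TG} that an unused wrong atom is independent of the residual. That observation concerns one signal, and a single wrong selection is not unlikely enough for a union bound over all signals. We therefore take the union bound over whole runs, in the spirit of sample compression \cite{LW}. Whatever the dynamic range of $a$, a signal and a run can be described accurately enough with $O(\log d)$ bits per atom, while each wrong selection costs a factor $e^{-\Omega(nt^2)}$ in probability.

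\begin{thm}\label{thm:cost}
On the event of Theorem~\ref{thm:random} with $w=0$, for every nonzero $k$-sparse $a$ with $k\le1/(8t^2)$, OMPT computes on average at most
\[
6d\left(1+\ln\frac{\|a\|}{a_{\min}}\right)
\]
inner products between residuals and atoms.
\end{thm}

For the uniformly distributed coefficients used in the simulations of \cite{YdH}, this is $O(d\log k)$ on average, against about $kd$ for OMP.

Next we determine the constant. Put
\[
\psi(\mu)=\mu-1-\ln\mu,\qquad F(y,\mu)=\psi(\mu)+(1-\mu)\ln(y\mu^2).
\]
The function $y\mapsto y\max_{0<\mu\le1}F(y,\mu)$ is continuous, nonnegative and unbounded, and it is strictly increasing where it is positive. Let $y_*$ be the point where it equals $1$, and let $\mu_*$ be the maximizer there, which solves $y_*\mu^2=e^{1/\mu-1}$. Numerically,
\[
\mu_*\approx0.657<2/3,\qquad c_*:=2y_*\approx7.81 .
\]

\begin{thm}\label{thm:sharp}
Let the atoms be independent and uniform on the sphere, with $n=\lceil ck\ln d\rceil$, where $c$ and $k$ are fixed and $d\to\infty$.
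\begin{enumerate}[a)]
\item If $c>c_*$, there is a $t$ such that, with probability tending to one, every run recovers every $k$-sparse $a$ from $\Phi a$ using fewer than $3k$ atoms.
\item If $c<c_*$ and $k\ge k_0(c)$, then for all fixed $t$ and $L$ the following holds with probability tending to one. For some $k$-sparse $a$, some run on $\Phi a$ that selects one atom at a time either halts with $\hat a\ne a$ or selects $L$ wrong atoms.
\end{enumerate}
\end{thm}

For comparison, the uniform guarantee of Donoho and Tanner \cite{DT} for $\ell_1$ minimization has the constant $2e\approx5.44$ in the very sparse regime, with the limits taken in a different order. The worst possible scanning order therefore needs less than one and a half times that number of measurements.

We turn to deterministic conditions.

\begin{thm}\label{thm:det}
Let $K>k$, $\delta=\delta_K\le1/2$ and $8kt^2\le1$. Let $q$ be either of the following numbers:
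\begin{enumerate}[i)]
\item $q=6k\delta^2/t^2$;
\item $q=4k\delta^2/(bt^2)$, where $b\ge1$ is an integer with $\nu_b+2\delta\nu_K\le t/5$.
\end{enumerate}
If $k+q<K$, then every run recovers every $k$-sparse $a$ from $\Phi a$ and selects at most $q$ wrong atoms.
\end{thm}

\begin{cor}\label{cor:det}
Suppose that $\delta_{2k}\le1/2$ and
\begin{equation}\label{eq:product}
kM\delta_{2k}\le1/250 .
\end{equation}
Then every run with $t^2=1/(8k)$ recovers every $k$-sparse $a$ from $\Phi a$ using fewer than $2k$ atoms.
\end{cor}

The left side of \eqref{eq:product} is at most $k\delta_{2k}^2$ and at most $2(kM)^2$. Up to constants, \eqref{eq:product} is therefore weaker than both classical conditions, $\delta_{2k}\lesssim k^{-1/2}$ and $M\lesssim1/k$. Unlike them, it can hold with $n\ll k^2$. For $n$ random rows of a Hadamard matrix, normalized, we have with high probability $M\lesssim\sqrt{\ln d/n}$ by Hoeffding's inequality, and $\delta_{2k}\lesssim\sqrt{k\ln^4d/n}$ once $n\gtrsim k\ln^4d$ \cite{RV}, \cite[Theorem 12.31]{FR}. Hence $n\gtrsim k^{3/2}\ln^{5/2}d+k\ln^4d$ suffices.

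Our last result shows that these conditions are essentially the best of their kind. We say that a dictionary \emph{forces $q$ errors} if, for every $t$, there is a $k$-sparse $a\neq0$ such that OMPT on $\Phi a$ either halts at once with $\hat a=0$ or selects at least $q$ wrong atoms on average.

\begin{thm}\label{thm:limits}
\begin{enumerate}[a)]
\item For $0<\delta\le1/2$, there is a dictionary with $\delta_s\le\delta$ for all $s$ that forces $\frac k2\lfloor k\delta^2/4\rfloor$ errors.
\item There is an absolute constant $c>0$ such that, for all integers $2\le k\le N\le ck^{3/2}/\ln k$, there is a dictionary with $\delta_s\le\sqrt{s/N}$ for all $s$ that forces
\[
c\min\Big\{N,\ \frac{k^4}{N^2\ln^2k}\Big\}
\]
errors.
\end{enumerate}
Both statements also hold for StOMP.
\end{thm}

\begin{rmk}
Part a) matches Theorem~\ref{thm:det} i) at $t^2=1/(8k)$, and shows that Zhang's theorem has no analogue for OMPT. If a condition $\delta_K\le\delta\le1/2$, with $2\le k\le K\le d$, guarantees recovery within $K$ iterations, then $\delta^2\le12K/k^2$. By \eqref{eq:welch}, a dictionary with $d\ge2n$ can meet it only if $n\ge k^2/48$.

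Now let $n=o(k^{3/2}/\ln k)$ and take $N=\max\{4n,\lceil k^{5/4}\rceil\}$ in part b). The number of forced errors is not $O(k)$. Yet by \eqref{eq:welch}, for every $s<d$ this dictionary has $\nu_s$ and $\delta_{s+1}$ no larger than those of \emph{any} $n\times d$ dictionary with $d\ge2n$. So Theorem~\ref{thm:random} cannot follow from upper bounds on these quantities.
\end{rmk}

\section{Conclusion}

On a random dictionary a pursuit need not look for the best atom. A fixed significance test gives uniform and stable recovery from $O(k\log d)$ measurements, however the accepted atoms are chosen. Up to logarithms, the number of measurements needed to guarantee $O(k)$ selections is $k^2$ from one isometry constant, $k^{3/2}$ from all of them, and $k$ from independence of the atoms. Two questions remain open. We do not know the true exponent, between $1$ and $3/2$, for subsampled Hadamard and Fourier matrices. We also do not know whether $c_*$ remains the threshold for all growing $k=d^{o(1)}$.

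\appendices

\section{Proofs of Theorems~\ref{thm:random} and \ref{thm:cost}}

In all the appendices $S=\supp(a)$ unless stated otherwise, and $x_s=a_{S\setminus\Lambda_s}$. Note that $P_{\Lambda_s}^\perp\Phi a=P_{\Lambda_s}^\perp\Phi x_s$.

\begin{lem}\label{lem:basic}
Let $\delta_K\le1/2$, $f=\Phi a+e$, $|S|\le k$ and $|S\cup\Lambda_s|\le K$. Let $\hat a$ be the least squares solution on $\Lambda_s$.
\begin{enumerate}[i)]
\item $\|x_s\|\le\|a-\hat a\|\le\sqrt2\,\|r_s-e\|$.
\item If $8kt^2\le1$ and the run halts at $\Lambda_s$, then $\|r_s\|\le\min\{3,\,1+6t\sqrt k\}\|e\|$.
\item If $|J|\le K$, then $\|P_{\Lambda\cup J}v\|^2\ge\frac23\sum_{j\in J}\ip{v}{\phi_j}^2$ for all $v$ and $\Lambda$.
\end{enumerate}
\end{lem}

\begin{proof}
Part i) holds because $r_s-e=\Phi(a-\hat a)$, and $a-\hat a$ agrees with $x_s$ outside $\Lambda_s$. For ii), put $\rho=t\sqrt{2k}\le1/2$. If $r_s\ne0$, no atom passes the test, so
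\[
\|r_s\|^2=\ip{r_s}{\Phi x_s}+\ip{r_s}{e}\le\big(t\sqrt k\,\|x_s\|+\|e\|\big)\|r_s\|.
\]
With i) this gives $\|r_s\|\le\frac{1+\rho}{1-\rho}\|e\|\le(1+4\rho)\|e\|$. Part iii) follows from $\|\Phi_J^Tv\|^2\le\frac32\|P_Jv\|^2$.
\end{proof}

Fix $w$. Given $a$ and any strictly increasing chain $\emptyset=\Lambda_0\subset\dots\subset\Lambda_L$, call an index $j\in\Lambda_{s+1}\setminus(\Lambda_s\cup S)$ \emph{exceptional} if
\[
|\ip{P^\perp_{\Lambda_s}\Phi x_s}{\phi_j}|>\frac t8\|x_s\|
\quad\text{or}\quad
|\ip{P^\perp_{\Lambda_s}w}{\phi_j}|>\frac t8\|w\|.
\]

\begin{lem}\label{lem:key}
Put $\kappa=nt^2/\ln d$, $K=\lceil11/t^2\rceil$ and $C_1=24000$. Suppose that $n\le d$ and that $\kappa$ exceeds a large absolute constant. With probability at least $1-1/d$:
\begin{enumerate}[i)]
\item $\delta_K\le1/2$;
\item $|\ip{w}{\phi_j}|\le t\|w\|/16$ for all $j$;
\item for every $a$ with $|S|\le K$ and every chain, at most $C_1|S\cup\Lambda_L|/\kappa$ indices are exceptional.
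\end{enumerate}
\end{lem}

\begin{proof}
By the two facts quoted in Section II, each of i) and ii) fails with probability at most $d^{-3}$. For iii) we attach a finite record to each pair of a signal and a chain.

List the $N=|S\cup\Lambda_L|$ indices batch by batch, with $S\setminus\Lambda_L$ as a last batch. Let $i_1,\dots,i_k$ be the elements of $S$ in this order. Let $y_l$ be the restriction of $a$ to $\{i_l,\dots,i_k\}$, normalized to unit length. Every nonzero $x_s$ is a multiple of some $y_l$. With $y_{k+1}=0$ we can write
\begin{equation}\label{eq:angles}
y_l=\sin\alpha_l\,e_{i_l}+\cos\alpha_l\,y_{l+1},\qquad |\alpha_l|\le\pi/2,\quad\alpha_k=\pm\pi/2 ,
\end{equation}
where $e_i$ is the $i$th coordinate vector. Round the angles to a fixed grid on $[-\pi/2,\pi/2]$ that contains the endpoints, has spacing at most $1/(16d^2)$, and has at most $60d^2$ points. Define unit vectors $\tilde y_l$ by \eqref{eq:angles} with the rounded angles. Then
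\[
\|y_l-\tilde y_l\|\le\frac1{16d^2}+\|y_{l+1}-\tilde y_{l+1}\|.
\]
Since $k\le d$ and $t\ge d^{-1/2}$, it follows that
\begin{equation}\label{eq:round}
\|\Phi(y_l-\tilde y_l)\|\le\frac{k^{3/2}}{16d^2}\le\frac t{16}\qquad\text{for all }l.
\end{equation}

The record consists of the list, the positions where batches begin, the rounded angles, and a label for each index: in $S$, exceptional, or neither. There are at most $(360d^3)^N\le d^{12N}$ possible records of length $N$.

For $j$ labelled exceptional in batch $s$, put $v=P^\perp_{\Lambda_s}\Phi\tilde y_l$, where $l=|S\cap\Lambda_s|+1$ and $\tilde y_{k+1}=0$. Put $v'=P^\perp_{\Lambda_s}w$. If i) holds, then $\|v\|\le\sqrt{3/2}$. By \eqref{eq:round}, an exceptional index then satisfies
\begin{equation}\label{eq:fresh}
|\ip{v}{\phi_j}|>\frac t{20}\|v\|\quad\text{or}\quad|\ip{v'}{\phi_j}|>\frac t{20}\|v'\|.
\end{equation}

Now fix a record with $m$ indices labelled exceptional. Reveal the atoms of $S$ first, and then the other listed atoms in order. The vectors $v,v'$ attached to $j$ are determined before $\phi_j$ is revealed. By \eqref{eq:tail}, the probability that \eqref{eq:fresh} holds for all $m$ indices is at most
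\[
\big(4d^{-\kappa/800}\big)^m\le d^{-\kappa m/1600}.
\]
If $m>C_1N/\kappa$, this is at most $d^{-15N}$. Summing over records, the probability that i) holds and iii) fails is at most $\sum_{N\ge1}d^{-3N}\le2d^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Take $C\ge2C_1$ large enough for Lemma~\ref{lem:key}, and work on its event.

a) Suppose that $|S\cup\Lambda_s|\le2k$, as is the case for $s=0$. Write $r_s=\Phi z+w$, where $z$ is supported on $S\cup\Lambda_s$ and $\|z\|\ge\|x_s\|$. Lemma~\ref{lem:key} ii) gives $|\ip{w}{\Phi z}|\le\|w\|\|z\|/4$. Hence
\[
\|r_s\|^2\ge\tfrac12\|z\|^2+\|w\|^2-\tfrac12\|w\|\|z\|\ge\tfrac18\big(\|x_s\|+\|w\|\big)^2 .
\]
A wrong atom in $J_s$ that is not exceptional would have correlation at most $\frac t8(\|x_s\|+\|w\|)<t\|r_s\|$, which is impossible. So all wrong atoms in $J_s$ are exceptional.

By induction, all $q$ wrong atoms in $\Lambda_{s+1}$ are exceptional, so $q\le C_1(k+q)/\kappa$. This gives $q\le2C_1k/\kappa\le k$ and continues the induction.

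Let the run halt at $\Lambda$ with residual $r$, and put $U=S\cup\Lambda$. Then $G_U(a-\hat a)=\Phi_U^T(r-w)$, where $a-\hat a$ is read as a vector on $U$. The vector $\Phi_U^Tr$ has at most $k$ nonzero entries. By Lemma~\ref{lem:basic} ii), each is at most $t\|r\|\le3t\|w\|$ in size. Therefore
\[
\|a-\hat a\|\le2\big(3t\sqrt k+t\sqrt{2k}\big)\|w\|\le9t\sqrt k\,\|w\|.
\]

b) Put $e=f-\Phi a$. Lemma~\ref{lem:basic} iii), applied to $r_s$ and subsets of $A_s$, gives $|A_s|\le3/(2t^2)$. So $|S\cup\Lambda_s|\le K$ throughout the stopped run. By Lemma~\ref{lem:basic} i) and ii), both claims hold if the run halts, or if its last residual has norm at most $\|e\|$.

Otherwise the run holds at least $9/t^2$ atoms at the end, and $\|r_s\|>\|e\|$ at every stage. Then $\|x_s\|\le3\|r_s\|$. A wrong atom $j\in J_s$ that is not exceptional satisfies
\[
|\ip{P^\perp_{\Lambda_s}e}{\phi_j}|\ge t\|r_s\|-\tfrac t8\|x_s\|>\tfrac58t\|e\|.
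\]
By Lemma~\ref{lem:basic} iii), each such atom accounts for a decrease of more than $t^2\|e\|^2/4$ in $\|P^\perp_{\Lambda_s}e\|^2$. So there are at most $4/t^2$ of them. The total number $q$ of wrong atoms therefore satisfies $q\le4/t^2+(k+q)/2$. The run then holds at most $k+q\le8/t^2+2k<9/t^2$ atoms, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
Let $r_s\ne0$. By Lemma~\ref{lem:basic} i),
\[
\|r_s\|^2=\ip{r_s}{\Phi x_s}\le\sqrt2\,\|\Phi_S^Tr_s\|\,\|r_s\|.
\]
The atoms of $S$ that fail the test contribute at most $kt^2\|r_s\|^2\le\|r_s\|^2/8$ to $\|\Phi_S^Tr_s\|^2$. Thus
\[
\sum_{j\in A_s}\ip{r_s}{\phi_j}^2\ge\tfrac38\|r_s\|^2 .
\]
Put $p=|A_s|$ and $D_s=1-\|r_{s+1}\|^2/\|r_s\|^2$. The selected atom is uniform in $A_s$, so the conditional mean of $D_s$ is at least $3/(8p)$. The scan takes on average $(d+1)/(p+1)\le d/p$ inner products. The expected total is therefore at most $\frac83d\,\mathbb E\sum_sD_s$.

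The last $D_s$ equals $1$, and each earlier one is at most $\ln(\|r_s\|^2/\|r_{s+1}\|^2)$. Also $\|f\|^2\le\frac32\|a\|^2$, and every nonzero residual has $\|r_s\|^2\ge a_{\min}^2/2$. So $\sum_sD_s\le1+\ln(3\|a\|^2/a_{\min}^2)$, and the bound follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}

Put $y=c/2$ and $\gamma=1/(yk)$, so that $d=e^{n\gamma/2+O(1)}$. For fixed $q$, the off-diagonal entries of the Gram matrix $H$ of $q$ independent uniform unit vectors have density proportional to $(\det H)^{(n-q-1)/2}$ \cite[Section 5.1]{Muir}. Since $\det H$ is continuous with maximum $1$, the normalizing constant is $e^{o(n)}$. The next lemma adapts the threshold theorem for small subgraphs of a random graph \cite{Bol}.

\begin{lem}\label{lem:vol}
Fix $q$ and let $d\to\infty$.
\begin{enumerate}[i)]
\item If $\gamma'>\gamma$, then with probability tending to one, $-\ln\det G_A\le\gamma'|A|$ for all $|A|\le q$.
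\item Let $H$ be a positive definite $q\times q$ matrix with unit diagonal. Suppose that $-\ln\det H_A<\gamma|A|$ for every nonempty principal submatrix $H_A$. Let $\mathcal U$ be a small enough neighborhood of $H$, and let $X$ count the ordered $q$-tuples of distinct atoms with Gram matrix in $\mathcal U$. Then $X/\mathbb EX\to1$ in probability.
\end{enumerate}
\end{lem}

\begin{proof}
A given $A$ violates i) with probability at most $e^{-n\gamma'|A|/2+o(n)}$, and there are at most $d^{|A|}$ sets of its size.

For ii), choose $\mathcal U$ so that the logarithms of all principal minors stay within $\eta$ of those of $H$. A given tuple is counted with probability at least $e^{n(\ln\det H-\eta)/2+o(n)}$.

Suppose that a second tuple shares with it the atoms in positions $A$ of the second tuple. By rotation invariance, the law of the second Gram matrix given the first tuple depends only on the Gram matrix of the shared atoms. Dividing the two densities, the second tuple is counted with conditional probability at most $e^{n(\ln\det H-\ln\det H_A+2\eta)/2+o(n)}$. Disjoint tuples are independent, so
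\[
\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le\sum_{A\ne\emptyset}e^{n(-\gamma|A|-\ln\det H_A+3\eta)/2+o(n)}.
\]
This tends to zero when $\eta$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp} a)]
Fix $y'\in(y_*,y)$, and put $\gamma'=1/(y'k)$ and $t^2=\gamma'/\mu_*$. Work on the event of Lemma~\ref{lem:vol} i) with $q=3k$. Enlarge $S$ to have exactly $k$ elements.

Let $j_1,\dots,j_m$ be the first $m\le2k$ atoms that a run selects outside $S$. Let $D_l$ be the squared distance from $\phi_{j_l}$ to the span of the atoms in $S\cup\{j_1,\dots,j_{l-1}\}$. This span contains the residual against which $j_l$ was tested, so $D_l\le1-t^2$. Put $V=-\sum_l\ln D_l$. Gram--Schmidt orthogonalization gives
\begin{equation}\label{eq:volume}
V\ge mt^2,\qquad -\ln\det G_S+V\le\gamma'(k+m).
\end{equation}
Since $\det G_S\le1$, we get $m\le\mu_*(k+m)$, and so $m<2k$. The run therefore halts at a set $\Lambda$ with $|S\cup\Lambda|<3k$. From now on $j_1,\dots,j_m$ are all its atoms outside $S$. If the final residual $r$ is zero, then $\hat a=a$ by linear independence.

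Suppose that $r\ne0$, and put $x=a_{S\setminus\Lambda}$. No atom passes the test, so $\|r\|^2=\ip{r}{\Phi x}\le t\sqrt k\,\|r\|\|x\|$. Thus $\|r\|^2\le kt^2\|x\|^2$.

For a lower bound, compute $r=P_\Lambda^\perp\Phi x$ by projecting out $S\cap\Lambda$ first, and then $j_1,\dots,j_m$ in turn. After the first projection the squared norm is at least $\lambda\|x\|^2$, where $\lambda$ is the least eigenvalue of $G_S$. The step for $j_l$ multiplies it by $\sin^2\omega_l$, where $\omega_l$ is the angle between the current projections of $\Phi x$ and $\phi_{j_l}$. The span that defines $D_l$ contains $\Phi x$ and all atoms projected out before this step, so $D_l\le\sin^2\omega_l$. Hence $kt^2\ge\lambda e^{-V}$.

Since $\operatorname{tr}G_S=k$, the number $-\ln\det G_S$ is the sum of $\psi$ over the eigenvalues of $G_S$. It is therefore at least $\psi(\lambda)$. Combine the two lower bounds on $V$ with weights $\mu_*$ and $1-\mu_*$, and insert them in \eqref{eq:volume}. The terms in $m$ cancel, leaving
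\[
\frac1{y'}=\gamma'k\ge\psi(\lambda)+(1-\mu_*)\ln(\lambda y'\mu_*)\ge F(y',\mu_*).
\]
The last step holds because the middle expression is least at $\lambda=\mu_*$. But $y'F(y',\mu_*)>y_*F(y_*,\mu_*)=1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp} b)]
Put $\tau=-\ln(1-t^2)$. We construct a bad configuration and show that it occurs in $\Phi$.

\emph{The configuration.} Let $0<\mu\le1$, let $m\ge0$ be an integer, and let $\tau'>\tau$. Take orthonormal vectors $u_0,\dots,u_m,e_1,\dots,e_k$. Put $g=\sum_lg_lu_l$, where
\[
g_0^2=\mu e^{-m\tau'},\qquad g_l^2=\mu e^{-(l-1)\tau'}(1-e^{-\tau'})\quad(1\le l\le m).
\]
Then $\|g\|^2=\mu$. With $\beta=(k-\mu)/(k-1)$, define the unit vectors
\[
h_i=\frac g{\sqrt k}+\sqrt\beta\,\Big(e_i-\frac1k\sum_le_l\Big),\qquad1\le i\le k .
\]
Let $H$ be the Gram matrix of $h_1,\dots,h_k,u_1,\dots,u_m$. For the input $k^{-1/2}\sum_ih_i=g$, the wrong atoms $u_1,\dots,u_m$ pass the test one after another with strict inequality. After that every $h_i$ fails it, provided that
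\begin{equation}\label{eq:stall}
\mu e^{-m\tau}<kt^2 .
\end{equation}
These properties persist for Gram matrices near $H$.

\emph{Its principal minors.} Let $A$ consist of $j\ge1$ of the $h_i$ and $p$ of the $u_l$, and put $\rho=j/k$. Projecting out these $u_l$ leaves $g$ with squared norm $v\ge\mu e^{-p\tau'}$. So $\det H_A=\beta^{j-1}((1-\rho)\beta+\rho v)$. By concavity of the logarithm,
\[
-\ln\det H_A\le\rho\,(\Psi+p\tau'),\qquad
\Psi:=-(k-1)\ln\beta-\ln\mu=\psi(\mu)+O(1/k).
\]
If $j=0$, then $\det H_A=1$. Now suppose that
\begin{equation}\label{eq:budget}
\Psi+m\max\{\tau-\gamma,0\}<\gamma k=1/y ,
\end{equation}
and take $\tau'$ close to $\tau$. Then $\rho(\Psi+p\tau')<\rho\gamma(k+p)\le\gamma|A|$ for $j\ge1$. So Lemma~\ref{lem:vol} ii) applies to $H$.

\emph{Choice of $\mu$ and $m$.} If $\tau\le\gamma$, take $\mu=1$ and $m=L$. Then $\Psi=0$, so \eqref{eq:budget} holds, and some run selects $L$ wrong atoms.

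Let $\tau>\gamma$. If $kt^2>1$, then $\mu=1$ and $m=0$ satisfy \eqref{eq:stall} and \eqref{eq:budget}. Otherwise $\tau=O(1/k)$. Put $\mu_0=\gamma/\tau$, so that $y\mu_0kt^2=1+O(1/k)$. Take $\mu=\max\{\mu_0,kt^2\}$ and the least $m$ that satisfies \eqref{eq:stall}. The left side of \eqref{eq:budget} is then at most
\[
\psi(\mu)+(1-\mu_0)\ln\frac\mu{kt^2}+O(1/k)\le F(y,\mu)+O(1/k).
\]
This inequality is immediate if $\mu=\mu_0$. If $\mu=kt^2$, it follows from $y\mu^2\ge y\mu_0kt^2$. All implied constants are absolute. Since $y<y_*$, we have $\max_\mu F(y,\mu)<1/y$, and so \eqref{eq:budget} holds for $k\ge k_0(c)$.

It remains to make sure that, for $\tau>\gamma$, no atom outside the tuple passes the final test. Each such atom is independent of the tuple and passes with probability at most $e^{-n\tau/2+o(n)}=o(1/d)$. So the expected number of counted tuples for which one passes is $o(\mathbb EX)$. Since $X/\mathbb EX\to1$, with probability tending to one some counted tuple has no such atom. The corresponding run halts with a nonzero residual.
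\end{proof}

\section{Proofs of Theorem~\ref{thm:det} and Corollary~\ref{cor:det}}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Cut the run off if it reaches $K-k$ wrong atoms, shortening the last batch if necessary. Then $|S\cup\Lambda_s|\le K$ throughout. We show that at most $q$ wrong atoms are selected. Since $q<K-k$, no cut takes place, and Lemma~\ref{lem:basic} gives $\hat a=a$.

We use two facts. One is $\|r_s\|\ge\|x_s\|/\sqrt2$. The other is $\|\Phi_\Lambda^T\Phi x\|\le\delta\|x\|$ whenever $\Lambda$ is disjoint from $\supp(x)$ and the two sets have at most $K$ elements together.

i) The vector $x_s$ takes at most $k$ nonzero values. Fix one of them, $x$, and let $m$ wrong atoms be selected at the stages where $x_s=x$. Let $\Lambda'$ consist of these atoms and all atoms selected before those stages. By Lemma~\ref{lem:basic} iii), each of the $m$ atoms accounts for a decrease of at least $t^2\|x\|^2/3$ in $\|P^\perp_\Lambda\Phi x\|^2$ as $\Lambda$ grows to $\Lambda'$. Hence
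\[
\tfrac13mt^2\|x\|^2\le\|P_{\Lambda'}\Phi x\|^2\le2\delta^2\|x\|^2 ,
\]
and $m\le6\delta^2/t^2$.

ii) List $S$ in order of selection, with unselected indices last. For $l\ge1$, let $z_l$ be $a$ with its first $lb$ listed entries set to zero. At most $k/b$ of the $z_l$ are nonzero. Each $x_s$ is the sum of some $z_l$ and a $b$-sparse vector with disjoint support. If a wrong atom $j$ is selected at stage $s$, then
\begin{align*}
\frac t{\sqrt2}\|x_s\|
&\le|\ip{\Phi x_s}{\phi_j}|+\big|\ip{G_{\Lambda_s}^{-1}\Phi_{\Lambda_s}^T\Phi x_s}{\Phi_{\Lambda_s}^T\phi_j}\big|\\
&\le|\ip{\Phi z_l}{\phi_j}|+(\nu_b+2\delta\nu_K)\|x_s\|.
\end{align*}
So $z_l\ne0$ and $|\ip{\Phi z_l}{\phi_j}|\ge t\|x_s\|/2\ge t\|z_l\|/2$. For a given $l$, at most $4\delta^2/t^2$ of the selected wrong atoms can satisfy this.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:det}]
Take $K=2k$ and put $\zeta=kM\delta_{2k}\le1/250$. The case $M=0$ is trivial.

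If $M>t/10$, part i) of Theorem~\ref{thm:det} gives $q\le600kM^2\delta^2/t^4=38400\,\zeta^2k<k$.

If $0<M\le t/10$, take $b=\lfloor t^2/(100M^2)\rfloor\ge t^2/(200M^2)$. Then $\nu_b\le\sqrt b\,M\le t/10$ and $2\delta\nu_K\le2\delta\sqrt{2k}\,M=8\zeta t\le t/10$. Part ii) gives $q\le51200\,\zeta^2k<k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:limits}}

\begin{proof}
Each dictionary is an orthogonal sum of pieces. One piece always consists of $k$ orthonormal atoms. If $t>k^{-1/2}$, the pursuit halts at once on their sum. So we assume $t\le k^{-1/2}$.

A \emph{star} with parameters $m$ and $\beta$, where $m\beta^2\le1/4$, has orthonormal leaves $e_1,\dots,e_m$ and the hub
\[
h=\beta(e_1+\dots+e_m)+\sqrt{1-m\beta^2}\,e_0 ,
\]
where $e_0$ is a unit vector orthogonal to the leaves. It has $\delta_s\le\beta\sqrt{\min\{s,m\}}$. Let $r$ be $h$ with some leaves projected out. Then $r/\|r\|$ has correlation at least $\beta$ with every remaining leaf, and at least $\sqrt3/2$ with $h$.

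We use the following observation. Suppose that the atoms passing the test are exactly a hub and its unselected leaves, until the hub is selected. Then OMPT selects $m/2$ leaves on average before the hub, and StOMP selects all $m$.

a) Put $m=\lfloor k\delta^2/4\rfloor$. We may assume $m\ge1$, so $k\ge16$. Take $k$ stars with parameters $m$ and $\beta=2/\sqrt k$. Then $\delta_s\le\delta$ for all $s$. Give the $l$th hub the coefficient $\varepsilon^l$.

Suppose that hub $l$ is the first one not yet selected. The residual has no component in the earlier stars, and its relative component in the later stars tends to zero with $\varepsilon$. There are finitely many possible selected sets. So for small $\varepsilon$, the atoms that pass are exactly the unselected atoms of star $l$. The observation applies to each star in turn and gives $km/2$ errors.

b) The idea is to hide the stars, so that they appear only after other atoms have been projected out. Put $\ell=\lfloor k/2\rfloor$. There are an absolute constant $C_2\ge1$ and an orthogonal $\ell\times\ell$ matrix $O$ such that, for all $s$, every submatrix with at most $s$ rows and $s$ columns has norm at most $C_2\sqrt{s\ln k/k}$. Indeed, let $O$ be Haar distributed. For fixed unit vectors $u,u'$, the number $\ip{u}{Ou'}$ obeys \eqref{eq:tail} in dimension $\ell$. A union bound over supports and $1/4$-nets, at most $(9\ell)^{2s}$ pairs for each $s$, gives the claim.

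Put
\[
\alpha^2=\frac k{32C_2^2N\ln k},\qquad m=\Big\lfloor\frac{\alpha^4k}4\Big\rfloor,\qquad
v=\Big(\alpha,\frac\alpha{\sqrt m},\dots,\frac\alpha{\sqrt m}\Big)\in\R^{m+1}.
\]
For small $c$, the hypothesis on $N$ gives $k\ge16$, $\alpha^2\le1/32$ and $m\ge1$. Take atoms with the Gram matrix
\[
\begin{pmatrix}I&B\\B^T&I\end{pmatrix},\qquad B=O\otimes v^T .
\]
This matrix is positive definite, since $\|B\|=\sqrt2\,\alpha<1$. Call the first $\ell$ atoms anchors. The others form $\ell$ groups, each made of a hub (the first coordinate of $v$) and $m$ leaves.

A submatrix of $B$ with at most $s$ rows and $s$ columns has norm at most
\[
\sqrt2\,\alpha\,C_2\sqrt{s\ln k/k}=\tfrac14\sqrt{s/N}.
\]
In particular every entry of $B$ is at most $1/(4\sqrt N)$ in size. As a last piece, add a star with $N$ leaves and $\beta=1/(2\sqrt N)$. The whole dictionary has $\delta_s\le\sqrt{s/N}$.

If $t\le1/(2\sqrt N)$, the hub of the last star is a $1$-sparse input that causes $N/2$ errors.

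Otherwise give the anchors, and then the hubs of the groups, the coefficients $\varepsilon,\varepsilon^2,\dots,\varepsilon^{2\ell}$, with $\varepsilon$ small. While anchors remain, the normalized residual is close to the first unselected anchor. Only this anchor passes, because the entries of $B$ are below $t/2$.

Once all anchors are projected out, the Gram matrix of the groups is $I-B^TB$. This is a direct sum of $\ell$ blocks $I-vv^T$. If a set $J$ of leaves of one group is also projected out, its block becomes
\[
I-\frac{v'v'^T}{1-\|v_J\|^2},
\]
where $v'$ lists the remaining coordinates of $v$. So the projected hub has norm between $1/2$ and $1$. Its inner product with each remaining leaf is at least $\alpha^2/\sqrt m\ge2/\sqrt k$ in size.

As in part a), the observation now applies to each group in turn. This gives $\ell m/2\ge ck^4/(N^2\ln^2k)$ errors when $c$ is small enough.
\end{proof}

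\end{document}
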